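# A normal plus Cauchy alternative to the Fay-Herriot model and the exact price of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how much borrowing of information must be lost when some small areas are outliers, and gives a hierarchical Bayes estimator that asymptotically loses no more. Each random effect is modeled as the sum of a normal and a Cauchy variable, with flat priors on all parameters. Suppose that $k$ of the $m$ areas are arbitrary and the rest follow a Fay-Herriot model with $r$ covariates and unequal sampling variances. Compared with an oracle that knows the parameters and the outlying areas, the regular areas together lose at most $r+3+k\{1+o(1)\}$ units of mean squared error as $k/m\to0$. One unit is what shrinkage saves in one area. Each outlying area loses on average at most $\{2+o(1)\}\log(m/k)$ units, and no estimator improves on the constant 2 in the total. For equal variances and no covariates, we construct an admissible minimax estimator that satisfies, at every mean vector, the James-Stein risk bound with any $k$ coordinates deleted, at the same price.

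## 1. Introduction

The area-level model of Fay and Herriot (1979) is
$$
y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+v_i,\qquad i=1,\dots,m, \tag{1.1}
$$
where $e_i\sim N(0,D_i)$ and $v_i\sim N(0,A)$ are independent and the $D_i>0$ are known. The matrix $X$ with rows $x_i^T$ has full column rank $r$. Estimators based on (1.1) shrink the direct estimates $y_i$ toward a regression fit. One extreme area can inflate the estimate of $A$ and remove the shrinkage from all the others.

Many remedies have been proposed. Efron and Morris (1971) limited the distance by which an observation is moved. Stein (1981) truncated the largest observations in the James-Stein estimator, and Dey and Berger (1983) studied how many to truncate. Angers and Berger (1991) and Datta and Lahiri (1995) used heavy-tailed random effects and described the limit as outlying observations diverge. Ghosh et al. (2008) and Sinha and Rao (2009) used bounded influence functions. Koenker and Gu (2026) studied rules protected against a chosen level of contamination of the prior.

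Chakraborty, Datta and Mandal (2015) sought a method that needs no such choice of tuning constant or mixing distribution. They proposed a two-component normal mixture with noninformative priors and proved that its posterior is proper. They argued, heuristically and by simulation, that it keeps the shrinkage of the non-outlying areas, leaves outliers near their direct estimates, and costs little when (1.1) is correct. Their work raises the question of whether one estimator can provably serve both kinds of area, whatever the sizes of the outliers, and at what cost.

The sharpest risk results known to us concern the case in which the regular areas have no random effect, as in the model of Datta and Mandal (2015). The minimax risk for $k$ nonzero means is then asymptotically $2k\log(m/k)$ (Donoho et al. 1992). Ghosh and Chakrabarti (2017) attained it with shrinkage priors calibrated to $k$. Wakayama (2026) attained it adaptively, for polynomially small $k/m$ and polynomially bounded signals, and found a risk of order $k$ at the zero means. Bhadra and Polson (2026) treated sparse effects with unequal $D_i$.

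When all areas have random effects, their variance must be learned from contaminated data. Chernozhukov et al. (2017) studied penalized estimators of a dense plus sparse signal, which involve two penalty parameters. The regret bounds of nonparametric empirical Bayes (Jiang and Zhang 2009) involve moment conditions on the means and additional powers of $\log m$.

In this paper we obtain the exact first-order cost with unknown $\beta$, $A$ and $k$, unequal $D_i$, and outliers of unrestricted size. We also give a guarantee for every fixed $\theta$ through a proper Bayes minimax estimator. Such estimators were constructed for one shrinkage target by Strawderman (1971), and for finitely many target points by Bhagwat et al. (2026). Ours adapts to the unknown subset of coordinates that ought to be shrunk.

Section 2 introduces the model, and Section 3 gives two properties of its posterior. Sections 4 and 5 contain the main theorems, and Section 6 discusses their scope. The proofs are in the Appendix.

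## 2. Normal plus Cauchy model

We keep the idea of two components, but we add them instead of mixing them. Let
$$
y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+v_{1i}+v_{2i},\qquad v_{1i}\sim N(0,A),\quad v_{2i}\sim \text{Cauchy}(0,t), \tag{2.1}
$$
with all terms independent. The prior is
$$
\pi(\beta,A,t)=1,\qquad \beta\in\mathbb R^r,\ A>0,\ t>0. \tag{2.2}
$$
The law of $v_{1i}+v_{2i}$ is the classical Voigt distribution; see Hansen and Tong (2026) for its likelihood theory. Each of its components is closed under both scaling and convolution, and our proofs rest on these two properties. Let $\hat\theta$ denote the posterior mean of $\theta$. We assume $m\ge r+4$ throughout.

**Theorem 2.1.** *The posterior distribution from (2.1) and (2.2) is proper. For every $\theta\in\mathbb R^m$,*
$$
E_\theta\sum_{i=1}^m D_i^{-2}(\hat\theta_i-\theta_i)^2<E_\theta\sum_{i=1}^m D_i^{-2}(y_i-\theta_i)^2 .
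$$

This first result is an instance of the superharmonic marginal argument of Stein (1981) and George (1986).

We write $v_{2i}\mid B_i\sim N(0,B_i)$, where $B_i$ has the Lévy density
$$
h_t(b)=(2\pi)^{-1/2}\,t\,b^{-3/2}e^{-t^2/(2b)},\qquad b>0 .
$$
These densities satisfy $h_t*h_\delta=h_{t+\delta}$. We call $r=0$, $D_1=\dots=D_m=1$ the *canonical case*. Consider the joint priors
$$
\pi_\alpha(\beta,A,t,B)=W^{-\alpha}\prod_{i=1}^m h_t(B_i),\qquad W=1+A+B_{\max},\quad B_{\max}=\max_iB_i . \tag{2.3}
$$
The value $\alpha=0$ gives (2.2), and is understood unless stated otherwise. In the canonical case only, we also use $\alpha=2$. The factor $W^{-\alpha}$ is patterned on the power of the larger variance in the prior of Chakraborty et al. (2015).

## 3. Behavior of the shrinkage terms

Posterior expectation is denoted by $\langle\cdot\rangle$, and sampling expectation by $E$. Put
$$
d_i=y_i-x_i^T\beta,\quad \sigma_i^2=D_i+A,\quad V_i=\sigma_i^2+B_i,\quad s_i=d_i/V_i,\quad a_i=\sigma_i|s_i| .
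$$
Then
$$
\hat\theta_i=y_i-D_i\psi_i,\qquad \psi_i=\langle s_i\rangle ,
$$
so $a_i$ is a standardized measure of how far area $i$ is moved. For $1\le k\le m$ let
$$
\lambda_k^2=2\log(m/k)+6\log\{2+\log(m/k)\},
$$
which exceeds 4, and put $\lambda_0=0$.

**Lemma 3.1.** *Let $\kappa^2=\max_iD_i/\min_iD_i$. There is an absolute constant $C$ such that, for either value of $\alpha$, all $y,\beta,A$ and all $1\le k\le m$,*
$$
\Big\langle \sum_{i=1}^m(a_i^2-\lambda_k^2)_+\ \Big|\ \beta,A\Big\rangle\le C\kappa k . \tag{3.1}
$$
*Consequently, for every set $S$ of $k$ areas,*
$$
\Big\langle \sum_{i\in S}a_i^2\ \Big|\ \beta,A\Big\rangle\le k(\lambda_k^2+C\kappa). \tag{3.2}
$$

The lemma holds for every data set. It says that the posterior acts as a limited translation rule, with the threshold appropriate to $k$ outliers, for all $k$ at once. It is a Bayesian analogue of the first-order condition for maximum likelihood in mixtures (Lindsay 1983; Johnstone and Silverman 2004).

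We next describe the contaminated population. Fix a set $S$ of $k$ *outlying* areas. The *regular* areas $i\notin S$ follow (1.1) with parameters $(\beta_0,A_0)$. The vector $(y_i)_{i\in S}$ is independent of the regular areas and is otherwise arbitrary. We assume that, for some $K\ge1$,
$$
K^{-1}\le D_i\le K,\qquad |x_i|\le K,\qquad m^{-1}X^TX\succeq K^{-1}I,\qquad 0\le A_0\le K. \tag{3.3}
$$
In results that assume (3.3), the positive constants $c$, $C$ and $\epsilon_0$ depend only on $K$ and $r$. The values of $c$ and $C$ may change from line to line.

**Lemma 3.2.** *Assume (3.3), and let $\rho=|\beta-\beta_0|+|A-A_0|$. There is an $\epsilon_0$ such that, if $0<\epsilon=k/m\le\epsilon_0$, then*
$$
E\langle\rho\rangle\le C\{\epsilon\log(1/\epsilon)\}^{1/2}.
$$

## 4. Performance in the contaminated Fay-Herriot model

We call the areas in $S$ *model outliers* if their $\theta_i$ are arbitrary constants and $y_i\sim N(\theta_i,D_i)$ independently. An oracle that knows $S$, $\beta_0$ and $A_0$ can use the best predictor in the regular areas and the direct estimator in the others. Its mean squared error (MSE) is
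$$
g_i=\frac{A_0D_i}{A_0+D_i}\quad(i\notin S),\qquad\qquad D_i\quad(i\in S).
$$
Shrinkage thus saves $b_i=D_i-g_i=D_i^2/(A_0+D_i)$ in a regular area. We measure excess MSE in this unit, as in the relative savings loss of Efron and Morris (1973):
$$
\mathcal E_i=\frac{E(\hat\theta_i-\theta_i)^2-g_i}{b_i}\quad(i\notin S),\qquad
\mathcal E_i=\frac{E(\hat\theta_i-\theta_i)^2-D_i}{b_i}\quad(i\in S).
$$
In a regular area $\mathcal E_i\ge0$, and a collapse to the direct estimator gives $\mathcal E_i=1$.

**Theorem 4.1.** *Assume (3.3) and let $0\le k\le m$.*

*(a) For arbitrary outlying observations,*
$$
\sum_{i\notin S}\mathcal E_i\le r+3+k\{1+C(k/m)^{1/3}\}. \tag{4.1}
$$
*For $k=0$ this holds without (3.3).*

*(b) For model outliers,*
$$
\sum_{i\in S}(\mathcal E_i-\lambda_k^2)_+\le Ck. \tag{4.2}
$$

With equal $D_i$ and no outliers, the James-Stein estimator has $\sum_i\mathcal E_i=r+2$. In that case the protection costs at most one unit in total. When $k/m$ is small, each outlier adds to the bound (4.1) about as much as one more covariate.

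Bell and Huang (2006) observed that outlying sampling errors are hard to distinguish from outlying random effects. Part (a) protects the regular areas against both kinds. The reduction in posterior variance is also retained, since the proof gives
$$
\big|E\operatorname{Var}(\theta_i\mid y)-g_i\big|\le b_i\,\mathcal E_i^{1/2},\qquad i\notin S. \tag{4.3}
$$

For any estimator $\tilde\theta$, define its regret under model outliers and ordinary squared error by
$$
\mathcal R_S(\tilde\theta)=\sup_{(\theta_i)_{i\in S}}\Big\{E|\tilde\theta-\theta|^2-\sum_{i\notin S}g_i-\sum_{i\in S}D_i\Big\}.
$$
Theorem 4.1 gives
$$
\mathcal R_S(\hat\theta)\le\lambda_k^2\sum_{i\in S}b_i+C(k+1). \tag{4.4}
$$
The leading term cannot be improved.

**Theorem 4.2.** *Let $J$ be a set of $n$ areas, and let $\bar b_J$ be the average of $b_i$ over $J$. Let $k\ge1$ and $k/n\to0$. Uniformly over estimators $\tilde\theta$, including those that use $\beta_0$, $A_0$ and $k$,*
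$$
\binom nk^{-1}\sum_{S\subset J,\ |S|=k}\mathcal R_S(\tilde\theta)\ \ge\ \{2-o(1)\}\,\bar b_J\,k\log(n/k).
$$

Take $J$ to be the set of all areas and compare with (4.4). Under (3.3), for outliers in random positions and of least favorable size, the minimax regret as $k/m\to0$ is
$$
\{2+o(1)\}\;k\log\frac mk\;\cdot\;\frac1m\sum_{i=1}^m\frac{D_i^2}{A_0+D_i}, \tag{4.5}
$$
and $\hat\theta$ attains it without knowing $\beta_0$, $A_0$ or $k$.

The positions may also be chosen least favorably. Suppose that, for each $\eta>0$, the fraction of areas with $b_i\ge\max_jb_j-\eta$ stays bounded away from zero. Taking these areas as $J$ shows that the minimax regret is (4.5) with the average replaced by the maximum. It is again attained by $\hat\theta$.

## 5. Performance without a linking model

In the canonical case we can drop every assumption on $\theta$. For a set $S$ of $k<m$ coordinates, let
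$$
A_S(\theta)=\frac1{m-k}\sum_{i\notin S}\theta_i^2 .
$$
An oracle that leaves $S$ unshrunk and applies the best common shrinkage factor elsewhere has risk $m-(m-k)/\{1+A_S(\theta)\}$.

**Theorem 5.1.** *In the canonical case, let $\hat\theta$ be the posterior mean under (2.3), with either $\alpha=0$ and $m\ge4$, or $\alpha=2$ and $m\ge7$. Then $E_\theta|\hat\theta-\theta|^2<m$ for all $\theta$. There is an absolute constant $C$ such that, for all $\theta\in\mathbb R^m$,*
$$
E_\theta|\hat\theta-\theta|^2\ \le\ m-\max_{0\le k<m}\ \max_{|S|=k}\ \frac{m-7-k(\lambda_k^2+C)}{1+A_S(\theta)} . \tag{5.1}
$$
*For $\alpha=2$ the prior is proper, and $\hat\theta$ is admissible as well as minimax.*

The term $k=0$ is the usual James-Stein bound, with $m-7$ in place of $m-4$. Taking $A_S(\theta)=0$ gives the sharp minimax risk over sparse vectors, with no restriction on the signals.

The price of the outliers in (5.1) is divided by $1+A_S(\theta)$. Hence, whenever $k=o(m)$, the estimator obtains a fraction $1-o(1)$ of the oracle's saving, however small that saving is. One admissible estimator thus makes the choice of truncation level considered by Stein (1981) and Dey and Berger (1983). The constant 2 in $\lambda_k^2$ cannot be lowered, by Theorem 4.2.

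## 6. Discussion

The aims of Chakraborty et al. (2015) can be met by a single noninformative hierarchical model. Outliers need not prevent the regular areas from borrowing information. For the proposed estimator, the logarithmic part of the cost falls only on the outlying areas. The proof of Theorem 4.2 shows that this cost is forced by outliers that are slightly too small to be recognized.

The results have limits. The constant in (4.5) is exact only as $k/m\to0$, and we have not optimized the remainder terms or studied the estimator numerically. Theorem 4.1 excludes outliers in the covariates through (3.3). Admissibility, and uniformity over all sizes of the regular effects in the presence of outliers, are proved only in the canonical case. We make no claim about the risk of the original two-component mixture estimator.

## Appendix

### Propriety and posterior identities

Let $\phi(\cdot\,;V)$ be the $N(0,V)$ density. Let $f(\cdot\,;\sigma^2,t)$ be the convolution of $\phi(\cdot\,;\sigma^2)$ with the Cauchy$(0,t)$ density. Then
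$$
f(d;\sigma^2,t)\le(\sigma^2+t^2)^{-1/2},\qquad d^2f(d;\sigma^2,t)\le2(\sigma+t). \tag{A.1}
$$
The first bound holds because a convolution of densities is at most the supremum of either one. For the second, insert $d^2\le2w^2+2(d-w)^2$ in the convolution integral.

The posterior of $(\beta,A,B)$ is proportional to $F\,d\beta\,dA\,\mu(dB)$, where
$$
F=W^{-\alpha}\prod_i\phi(d_i;V_i),\qquad \mu(dB)=\Big\{\int_0^\infty\prod_ih_t(B_i)\,dt\Big\}dB .
$$
Let $M(y)$ be its total mass. Use $W\ge1$ and integrate out $B$. Retain $r$ factors with linearly independent $x_i$, bound the others by (A.1), and integrate out $\beta$. Up to a constant, $M(y)$ is then at most
$$
\int_0^\infty\!\!\int_0^\infty(\min_iD_i+A+t^2)^{-(m-r)/2}\,dt\,dA,
$$
which is finite for $m\ge r+4$.

Write
$$
u_i^2=d_i^2/V_i,\qquad \ell_i=s_i^2-1/V_i=2\,\partial_{V_i}\log\phi(d_i;V_i).
$$
Then $V_i\ell_i=u_i^2-1$. Since $(1+u_i^2)\phi(d_i;V_i)\le C\phi(d_i/\sqrt2;V_i)$, the same argument bounds the integral of $(1+u_i^2)F$, uniformly in $y$. This gives the absolute integrability needed below.

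Let $q$ be the posterior density of $A$. Differentiation gives
$$
2q'(A)=q(A)\Big\langle\sum_i\ell_i-2\alpha/W\ \Big|\ A\Big\rangle. \tag{A.2}
$$
Both $q$ and $(1+A)q'$ are integrable, so $(1+A)q(A)\to0$ as $A\to\infty$. Integrating (A.2) against $1$ and against $A$ gives
$$
\Big\langle\sum_i\ell_i-2\alpha/W\Big\rangle=-2q(0),\qquad
\Big\langle A\sum_i\ell_i-2\alpha A/W\Big\rangle=-2 . \tag{A.3}
$$

The measure $\mu$ is homogeneous of degree $1/2$, that is, $\int F(wB)\,d\mu=w^{-1/2}\int F\,d\mu$ for $w>0$. Likewise, multiplying $\beta-\beta_0$ by $w$ multiplies the integral over $\beta$ by $w^{-r}$. Differentiate both relations at $w=1$, and put $\Delta_i=x_i^T(\beta-\beta_0)$. This gives
$$
\Big\langle\sum_iB_i\ell_i-2\alpha B_{\max}/W\ \Big|\ A\Big\rangle=-1,\qquad
\Big\langle\sum_i\Delta_is_i\Big\rangle=-r . \tag{A.4}
$$

Finally, fix $t$ and all variables other than $B_i$. The function $B_ih_t(B_i)F$ vanishes at $0$ and at $\infty$, and its derivative is
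$$
\tfrac12h_t(B_i)F\,\big\{-1+t^2/B_i+B_i\ell_i-2\alpha B_i(\partial_{B_i}W)/W\big\}.
$$
This derivative integrates to zero, and $0\le B_i\partial_{B_i}W\le W$. Hence
$$
\langle B_i\ell_i\mid A\rangle\le1+2\alpha. \tag{A.5}
$$

### Proof of Lemma 3.1

Fix $y,\beta,A$. Let $B_1',\dots,B_m'$ be independent with density $h_\delta$, and let $E'$ denote expectation over them. Adding $B'$ to $B$ changes $t$ to $t+\delta$, so
$$
\int E'F(B+B')\,\mu(dB)=\int_\delta^\infty\!\!\int F(B)\prod_ih_t(B_i)\,dB\,dt\le\int F\,d\mu. \tag{A.6}
$$
Put $w_i=B_i'/V_i$. In the canonical case $W=\max_iV_i$, so adding $B'$ multiplies $W$ by at most $\prod_i(1+w_i)$. For either value of $\alpha$ it follows that
$$
\frac{F(B+B')}{F(B)}\ge\prod_i(1+w_i)^{-5/2}\exp\Big\{\frac{u_i^2w_i}{2(1+w_i)}\Big\}.
$$
Write the $E'$-expectation of the $i$th factor as $p_i+p_i'$, where $p_i=E'(1+w_i)^{-5/2}\le1$ and $p_i'\ge0$. Let $\sigma_*=\min_i\sigma_i$. Since $h_\delta(b)\le\delta b^{-3/2}$,
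$$
1-p_i\le\frac{\delta}{\sqrt{V_i}}\int_0^\infty\{1-(1+w)^{-5/2}\}w^{-3/2}dw\le \frac{C\delta}{\sigma_*}. \tag{A.7}
$$
Now $\prod_i(p_i+p_i')\ge(\prod_ip_i)(1+\sum_ip_i')$. So, for small $\delta$, (A.6) gives
$$
\Big\langle\sum_ip_i'\ \Big|\ \beta,A\Big\rangle\le(1-C\delta/\sigma_*)^{-m}-1 .
$$
Divide by $\delta$ and let $\delta\downarrow0$. Since $h_\delta(b)/\delta$ increases to $(2\pi)^{-1/2}b^{-3/2}$, monotone convergence yields
$$
\Big\langle\sum_i\frac{\Psi(u_i^2)}{\sqrt{V_i}}\ \Big|\ \beta,A\Big\rangle\le\frac{Cm}{\sigma_*},\qquad
\Psi(v)=\int_0^\infty\frac{e^{vw/(2+2w)}-1}{(1+w)^{5/2}\,w^{3/2}}\,dw .
$$
The function $\Psi$ is convex with $\Psi(0)=0$, and $a_i^2=(\sigma_i^2/V_i)u_i^2$ with $\sigma_i^2\le V_i$. Thus $\Psi(a_i^2)\le\sigma_iV_i^{-1/2}\Psi(u_i^2)$. Since $\sigma_i\le\kappa\sigma_*$,
$$
\Big\langle\sum_i\Psi(a_i^2)\ \Big|\ \beta,A\Big\rangle\le C\kappa m . \tag{A.8}
$$

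For $v\ge4$, restricting the integral to $w\ge v$ gives $\Psi(v)\ge cv^{-3}e^{v/2}$. The definition of $\lambda_k$ gives $\lambda_k^{-6}e^{\lambda_k^2/2}\ge cm/k$. Therefore, for $z\ge0$,
$$
\Psi(\lambda_k^2+z)\ge c\,\frac mk\,(1+z)^{-3}e^{z/2}\ge c\,\frac mk\,z .
$$
Together with (A.8) this proves (3.1), and (3.2) follows. $\square$

### Proof of Theorem 2.1

Propriety was shown above. For either value of $\alpha$, the function $M$ is a Gaussian convolution, with $\partial_iM/M=-\psi_i$ and $\partial_i^2M/M=\langle\ell_i\rangle$. Hence
$$
\partial_i\psi_i=\psi_i^2-\langle\ell_i\rangle. \tag{A.9}
$$
By (3.2), both $\psi_i$ and $\partial_i\psi_i$ are bounded functions of $y$. Gaussian integration by parts (Stein 1981) therefore gives
$$
E_\theta(\hat\theta_i-\theta_i)^2=D_i+D_i^2\,E_\theta\{2\langle\ell_i\rangle-\psi_i^2\}. \tag{A.10}
$$
For $\alpha=0$, (A.3) shows that $\sum_i\{2\langle\ell_i\rangle-\psi_i^2\}=-4q(0)-|\psi|^2<0$. $\square$

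### Proof of Lemma 3.2

Condition on $(y_i)_{i\in S}$. By equivariance we may take $\beta_0=0$. Write $\eta=(\beta,A,t)$, $\eta_0=(0,A_0,0)$ and $R(\eta)=\rho+t$, and let $f_{i,\eta}$ be the density of $y_i$ under (2.1). The constant $\epsilon_0$ will be decreased as needed. Note that $m\ge1/\epsilon_0$.

*Step 1: comparison of densities.* Suppose that $\|\beta'-\beta\|_\infty\le\epsilon$, $\epsilon\le A'-A\le2\epsilon$ and $0\le t'-t\le2\epsilon$. Then
$$
f_{i,\eta}\le e^{C\epsilon}f_{i,\eta'}. \tag{A.11}
$$
The change in $(\beta,A)$ is covered by the inequality
$$
\frac{\phi(d;V)}{\phi(d';V')}\le\Big(\frac{V'}V\Big)^{1/2}\exp\Big\{\frac{(d-d')^2}{2(V'-V)}\Big\},\qquad V'>V.
$$
Raising $t$ by $\delta$ multiplies the density by at least $1-C\delta$, by (A.7). This proves (A.11).

Let $\Gamma_0=[0,\epsilon]^r\times[A_0+\epsilon,A_0+2\epsilon]\times[\epsilon,2\epsilon]$. For all real $y$,
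$$
f_{i,\eta}(y)\le\frac{C\{1+R(\eta)^2\}}{1+y^2}\ \text{ for all }\eta,\qquad
f_{i,\eta}(y)\ge\frac{c\,\epsilon}{1+y^2}\ \text{ for }\eta\in\Gamma_0. \tag{A.12}
$$
The upper bound follows from (A.1). For the lower bound, restrict the normal part of the convolution to $[-1,1]$.

*Step 2: Hellinger affinities.* Let
$$
H_i(\eta)=\int(f_{i,\eta}f_{i,\eta_0})^{1/2},\qquad R_i=|x_i^T\beta|+|A-A_0|+t.
$$
We claim that $H_i\le(1+R_i^2)^{-c}$.

Suppose first that $R_i\ge R^*$, a large constant, and put $T=R_i^{1/4}$. If $A+t\ge R_i/4$, the first bound in (A.1) gives $f_{i,\eta}\le CR_i^{-1/2}$. Otherwise $|x_i^T\beta|\ge R_i/2$, and the second bound gives $f_{i,\eta}\le C/R_i$ on $[-T,T]$. In both cases
$$
H_i\le P_\eta(|y_i|\le T)^{1/2}+P_{\eta_0}(|y_i|>T)^{1/2}\le CR_i^{-1/8}.
$$
This proves the claim in this range if $R^*$ is large enough.

Suppose next that $R_i\le R^*$. For $0\le\omega\le1/(1+R^*)$, the ratio of the two characteristic functions is $e^{\zeta(\omega)}$, where
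$$
\zeta(\omega)=\sqrt{-1}\,\omega x_i^T\beta-(A-A_0)\omega^2/2-t\omega,\qquad|\zeta(\omega)|\le1 .
$$
The characteristic function of $f_{i,\eta_0}$ is at least $e^{-K}$ on this interval. Thus
$$
|\zeta(\omega)|\le4|e^{\zeta(\omega)}-1|\le C\|f_{i,\eta}-f_{i,\eta_0}\|_1\le C(1-H_i)^{1/2}.
$$
The supremum of $|\zeta|$ over the interval is a norm of $(x_i^T\beta,A-A_0,t)\in\mathbb R^3$, so it is at least $cR_i$. Hence $H_i\le1-cR_i^2$, and the claim follows.

By (3.3), for each $\beta$ at least $m/(2K^3)$ areas satisfy $(x_i^T\beta)^2\ge|\beta|^2/(2K)$. At least half of them are regular if $\epsilon_0$ is small. For these areas $R_i\ge cR(\eta)$, so
$$
\prod_{i\notin S}H_i(\eta)\le\{1+R(\eta)^2\}^{-cm}. \tag{A.13}
$$

*Step 3: summation.* We use the square-root device of Walker (2004). Partition $\mathbb R^r\times[0,\infty)^2$ into grid cubes $\Gamma$ of side $\epsilon$. Let $\eta_\Gamma$ be the upper corner of $\Gamma$ with its $A$-coordinate increased by $\epsilon$, and let $R_\Gamma=R(\eta_\Gamma)$.

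The posterior probability $\Pi(\Gamma)$ is at most the ratio of the integrals of the likelihood over $\Gamma$ and over $\Gamma_0$. These two cubes have equal volume. Apply (A.11) to the pairs $(\eta,\eta_\Gamma)$ with $\eta\in\Gamma$, and to the pairs $(\eta_0,\eta)$ with $\eta\in\Gamma_0$. Using (A.12) for $i\in S$, and $m\epsilon=k$, we obtain
$$
\Pi(\Gamma)\le\Big\{\frac{C(1+R_\Gamma^2)}\epsilon\Big\}^k\prod_{i\notin S}\frac{f_{i,\eta_\Gamma}(y_i)}{f_{i,\eta_0}(y_i)} .
$$
Since $\Pi(\Gamma)\le\Pi(\Gamma)^{1/2}$, (A.13) shows that, for some $c_1>0$ and all small $\epsilon_0$,
$$
E\,\Pi(\Gamma)\le\epsilon^{-2k}(1+R_\Gamma^2)^{-2c_1m}.
$$
Put $R_0^2=2(r+5)c_1^{-1}\epsilon\log(1/\epsilon)$, which is at most 1 for small $\epsilon_0$. If $R_\Gamma>R_0$, then $(1+R_\Gamma^2)^{-c_1m}\le\epsilon^{(r+5)k}$. We may assume $c_1m\ge r+3$, so that
$$
\sum_\Gamma(1+R_\Gamma)(1+R_\Gamma^2)^{-c_1m}\le C\epsilon^{-r-2}.
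$$
On $\Gamma$ we have $\rho\le R_\Gamma+C\epsilon$. Therefore
$$
E\langle\rho\rangle\le R_0+C\epsilon+C\epsilon^{(r+3)k-r-2}\le CR_0.\qquad\square
$$

### Proof of Theorem 4.1

Put $\tau_i^2=D_i+A_0$, $z_i=y_i-x_i^T\beta_0=d_i+\Delta_i$ and $\lambda=\lambda_k$. For $i\notin S$, the true conditional law of $\theta_i$ given all the data is $N(y_i-D_iz_i/\tau_i^2,\,g_i)$. Hence
$$
\mathcal E_i=\tau_i^2E(\psi_i-z_i/\tau_i^2)^2,\qquad i\notin S. \tag{A.14}
$$
For model outliers, (A.10) gives
$$
\mathcal E_i\le\tau_i^2E\{2\langle s_i^2\rangle-\psi_i^2\},\qquad i\in S. \tag{A.15}
$$
Applying (3.2) to the set of all areas gives $\sum_i\langle s_i^2\rangle\le Cm$. The left sides of (4.1) and (4.2) are therefore at most $Cm$, which proves the theorem when $k>\epsilon_0m$.

From now on let $k\le\epsilon_0m$. Since $\rho$ is a function of $(\beta,A)$, (3.2) and Lemma 3.2 give
$$
E\Big\langle\rho\sum_{i\in S}(a_i^2+\lambda^2)\Big\rangle\le Ck\lambda^2E\langle\rho\rangle\le Ck(k/m)^{1/3}. \tag{A.16}
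$$
For $k=0$ the sum is empty, and neither this bound nor (3.3) is needed.

*Part (a).* For $i\notin S$, the variable $z_i$ is $N(0,\tau_i^2)$ and is independent of the other observations. Integration by parts and (A.9) give
$$
Ez_i\psi_i=\tau_i^2E\,\partial_i\psi_i=\tau_i^2E\{\psi_i^2-\langle\ell_i\rangle\}.
$$
Use this to eliminate $E\psi_i^2$ from (A.14). Since $z_is_i-1=V_i\ell_i+\Delta_is_i$, we get
$$
\mathcal E_i=E\langle\tau_i^2\ell_i-z_is_i+1\rangle=E\langle T_i\rangle,\qquad T_i=(A_0-A-B_i)\ell_i-\Delta_is_i .
$$
Define $T_i$ by the same formula for $i\in S$. By (A.3) and (A.4), for every $y$,
$$
\Big\langle\sum_{i=1}^mT_i\Big\rangle=-2A_0q(0)+2+1+r\le r+3 .
$$
Subtracting the terms with $i\in S$ gives
$$
\sum_{i\notin S}\mathcal E_i\le r+3+\sum_{i\in S}E\big\langle B_i\ell_i+(A-A_0)\ell_i+\Delta_is_i\big\rangle .
$$
Here $\langle B_i\ell_i\rangle\le1$ by (A.5), and $|(A-A_0)\ell_i|+|\Delta_is_i|\le C\rho(1+a_i^2)$. Now (A.16) gives (4.1).

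For (4.3), note that $\operatorname{Var}(\theta_i\mid y)=D_i-D_i^2\partial_i\psi_i$. Hence
$$
E\operatorname{Var}(\theta_i\mid y)-g_i=-b_iE\{z_i(\psi_i-z_i/\tau_i^2)\},
$$
and the Cauchy-Schwarz inequality applies.

*Part (b).* Let $\chi_i\in\{-1,1\}$ be the sign of $z_i$. Insert $\tau_i^2\psi_i^2\ge2\lambda\tau_i\chi_i\psi_i-\lambda^2$ in (A.15) to obtain
$$
\mathcal E_i-\lambda^2\le2E\langle\tau_i^2s_i^2-\lambda\tau_i\chi_is_i\rangle .
$$
If $\chi_is_i<0$, then $|d_i|\le|\Delta_i|$. In all cases, therefore, $\chi_is_i\ge|s_i|-C\rho$. Also $\tau_i|s_i|=(\tau_i/\sigma_i)a_i$, and
$$
|\tau_i/\sigma_i-1|\le|\tau_i^2/\sigma_i^2-1|\le K\rho.
$$
Since $a(a-\lambda)\le(a^2-\lambda^2)_+$ for $a\ge0$, it follows that
$$
\tau_i^2s_i^2-\lambda\tau_i\chi_is_i\le(a_i^2-\lambda^2)_++C\rho(a_i^2+\lambda^2).
$$
The right side is nonnegative, so twice its expectation bounds $(\mathcal E_i-\lambda^2)_+$. Summing over $S$ and using (3.1) and (A.16) gives (4.2). $\square$

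### Proof of Theorem 4.2

We adapt the block prior used for sparse means (Johnstone 2019, Chapter 8). Let
$$
N=\lfloor n/k\rfloor,\qquad \gamma=(2\log N)^{1/2}-(\log N)^{1/4}.
$$
Choose $k$ disjoint blocks of $N$ areas from $J$ uniformly at random, and then one outlier uniformly from each block. The resulting set $S$ is uniform over the $k$-subsets of $J$. Let $I_i$ be the indicator of $i\in S$. With $\tau_i$ and $z_i$ as above, draw independently
$$
\theta_i\sim N(x_i^T\beta_0+\gamma\tau_iI_i,\ A_0),\qquad i=1,\dots,m.
$$
The average of $\mathcal R_S(\tilde\theta)$ is at least the Bayes risk minus $\sum_i(g_i+b_iEI_i)$. Revealing the blocks can only lower the Bayes risk, so we condition on them.

Given $S$, the variables $Z_i=z_i/\tau_i$ are independent $N(\gamma I_i,1)$. Given $(y,S)$, the variable $\theta_i$ has variance $g_i$ and mean $y_i-D_i(Z_i-\gamma I_i)/\tau_i$. Its variance given $y$ alone is therefore
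$$
g_i+b_i\gamma^2\pi_i(1-\pi_i),\qquad \pi_i=P(I_i=1\mid y).
$$
For $i$ in a block, $\pi_i=e^{\gamma Z_i}/\sum_je^{\gamma Z_j}$, where the sum is over that block. Given $I_i=1$, we have $Z_i=\gamma+O_P(1)$, while the largest other $Z_j$ in the block is $(2\log N)^{1/2}+o_P(1)$. Thus $\pi_i\to0$ in conditional probability, and
$$
E\,\pi_i(1-\pi_i)=E\,I_i(1-\pi_i)=\{1-o(1)\}/N .
$$
The error term depends only on $N$. Each $i\in J$ lies in a block with probability $kN/n$. The average regret is thus at least
$$
\frac kn\sum_{i\in J}b_i\big[\gamma^2\{1-o(1)\}-1\big]=\{2-o(1)\}\,\bar b_J\,k\log(n/k).\qquad\square
$$

### Proof of Theorem 5.1

All constants in this proof are absolute. Write $\sigma^2=1+A$ and $\nu=m-3+2\alpha$. The assumptions on $m$ give $\nu>0$ and $\nu\ge4\alpha$.

*Step 1: minimaxity.* By (A.10) and (A.3), we have $m-E_\theta|\hat\theta-\theta|^2=E_\theta U$, where
$$
U=U_0-4\alpha\langle1/W\rangle,\qquad U_0=|\psi|^2+4q(0).
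$$
Adding the two identities in (A.3) and the first identity in (A.4) gives
$$
y^T\psi=m+\Big\langle\sum_iV_i\ell_i\Big\rangle=\nu-2q(0). \tag{A.17}
$$
Since $\psi_i=y_i\langle1/V_i\rangle$ and $1\le V_i\le W$,
$$
|\psi|^2\ge\langle1/W\rangle\,y^T\psi\ge\nu\langle1/W\rangle-2q(0).
$$
It follows that
$$
U\ge(1-4\alpha/\nu)U_0+8\alpha q(0)/\nu>0 . \tag{A.18}
$$
This proves the first assertion. It also covers the terms of (5.1) with $k>m/2$, whose numerators are negative.

*Step 2: deleting $S$.* Fix $\theta$ and $S$ with $k\le m/2$, and put
$$
n=m-k,\qquad\lambda=\lambda_k,\qquad\tau^2=1+A_S(\theta),\qquad Q=\sum_{i\notin S}y_i^2 .
$$
Then $Q/\tau^2$ has mean $n$ and variance at most $2n$. For $i\notin S$ use $\tau^2\psi_i^2\ge2y_i\psi_i-y_i^2/\tau^2$. Together with (A.17) and $\tau\ge1$, this gives
$$
\tau^2U_0\ge2\nu-Q/\tau^2-\sum_{i\in S}(2y_i\psi_i-\tau^2\psi_i^2). \tag{A.19}
$$
We now bound the last sum, assuming $k\ge1$. Since $u_i^2=a_i^2+B_i\ell_i+B_i/V_i$, (A.5) gives
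$$
\langle u_i^2\mid A\rangle\le\langle a_i^2\mid A\rangle+6 . \tag{A.20}
$$
In particular, $y_i\psi_i=\langle u_i^2\rangle\le\langle a_i^2\rangle+6$.

Let $\xi=(1-\tau^2/\sigma^2)_+$, which is a function of $A$. As $s_i$ always has the sign of $y_i$,
$$
\tau|\psi_i|=\langle a_i\tau/\sigma\rangle\ge\langle a_i(1-\xi)\rangle .
$$
Using $\tau^2\psi_i^2\ge2\lambda\tau|\psi_i|-\lambda^2$, we obtain
$$
2y_i\psi_i-\tau^2\psi_i^2\le\lambda^2+12+2\langle a_i(a_i-\lambda)\rangle+2\lambda\langle a_i\xi\rangle .
$$
Sum over $S$, use $2\lambda a_i\le\lambda^2+a_i^2$, and apply Lemma 3.1 conditionally on $A$. The result is
$$
\sum_{i\in S}(2y_i\psi_i-\tau^2\psi_i^2)\le k\lambda^2+Ck+Ck\lambda^2\langle\xi\rangle. \tag{A.21}
$$

*Step 3: the outliers cannot inflate $A$.* Combining (A.2) and (A.4), and then using (A.20) and (3.2), gives
$$
\frac{2\sigma^2q'(A)}{q(A)}=\Big\langle\sum_iu_i^2\ \Big|\ A\Big\rangle-m+1-2\alpha\le\frac Q{\sigma^2}-n+Ck\lambda^2 .
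$$
Multiply by $\xi q(A)$ and integrate over $A$. The left side becomes
$$
2\int_0^\infty(\sigma^2-\tau^2)_+\,q'(A)\,dA=-2P(\sigma>\tau\mid y)\ge-2 .
$$
Where $\xi>0$, we have
$$
Q/\sigma^2-n=(Q/\tau^2-n)(1-\xi)-n\xi\le|Q/\tau^2-n|-n\xi.
$$
Thus $n\langle\xi\rangle^2\le n\langle\xi^2\rangle\le2+\{|Q/\tau^2-n|+Ck\lambda^2\}\langle\xi\rangle$, and so
$$
\langle\xi\rangle\le(2/n)^{1/2}+\{|Q/\tau^2-n|+Ck\lambda^2\}/n .
$$
Taking expectations and using $n\ge m/2$ gives
$$
\lambda^2E_\theta\langle\xi\rangle\le C\big(\lambda^2m^{-1/2}+\lambda^4k/m\big)\le C .
$$
By (A.19) and (A.21),
$$
\tau^2E_\theta U_0\ge2\nu-m-P,\qquad P=k(\lambda^2+C).
$$
For $k=0$ this follows from (A.19) alone.

If $\alpha=0$, then $U=U_0$ and the right side equals $m-6-P$. If $\alpha=2$, then $\nu=m+1$ and the right side is at least $\nu-P$, so (A.18) gives
$$
\tau^2E_\theta U\ge(1-8/\nu)(\nu-P)\ge m-7-P .
$$
This proves (5.1).

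*Step 4: admissibility.* Let $Z$ be standard normal. Given $t$, each $B_i$ is distributed as $t^2/Z^2$. Hence
$$
\mu(B_{\max}\le b)=b^{1/2}\int_0^\infty P(|Z|\ge t)^m\,dt,
$$
and the integral is finite. The total mass of $\pi_2$ is $\int(1+B_{\max})^{-1}d\mu$, which is therefore a finite multiple of $\int_0^\infty(1+b)^{-1}b^{-1/2}db<\infty$.

The Bayes risk of $\hat\theta$ under the normalized prior is less than $m$. Squared error is strictly convex and the marginal density of $y$ is positive, so the Bayes estimator is unique up to Lebesgue null sets. Hence $\hat\theta$ is admissible. $\square$
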